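\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\C}{\mathcal{C}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\ca}{\mathit{ca}}
\newcommand{\Succ}{\mathit{Succ}}
\newcommand{\Bel}{\mathit{Bel}}
\newcommand{\conf}{\mathit{conf}}
\newcommand{\Rem}{\mathit{Rem}}
\newcommand{\poly}{\mathit{poly}}

\title{A Short Correctness Proof for Shielding\\ in Resource-Constrained Goal POMDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider partially observable Markov decision processes in which an agent has to reach a goal almost surely without draining its battery. Ajdar\'ow, Brlej, and Novotn\'y gave an algorithm computing the \emph{exact shield} for this task, which forbids precisely the actions that could make the task impossible. We give a short proof of its correctness. The proof is a cycle of three implications about one finite graph, and its witness policy just picks a safe action uniformly at random. We also correct the running time. For a model with state set $S$, the algorithm can be implemented in time $4^{|S|}$ up to a polynomial factor, which is the bound announced in the original proof. The bound $2^{|S|}$ printed in the original statement does not hold.
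\end{abstract}

\section{Introduction}

Partially observable Markov decision processes (POMDPs) describe agents that act in a random environment which they cannot fully see. Large POMDPs are usually solved by search or by learning, and neither method rules out catastrophic decisions. Guarantees then come from a separate component, so the correctness of that component should be easy to check.

\paragraph{Shielding.}
A \emph{shield} \citep{Als18} is such a component. Given what the agent has seen so far, it lists the actions that the agent may take, and the planner optimizes within this list. Ideally, the shield excludes every action that endangers the specification and no other.

\paragraph{Consumption Models and Exact Shields.}
In a \emph{consumption POMDP} (CoPOMDP), actions drain a battery, which is refilled in designated reload states. The capacity is written in binary, so algorithms should not enumerate the battery levels. \citet{ABN23} introduced this model and studied the task of reaching a goal almost surely without exhausting the battery. Their algorithm builds a perfectly observable \emph{token} model and prunes its reload states until a fixed point is reached. Their main theorem (Theorem~2 in their paper and in ours) says that the result is the unique exact shield.

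\paragraph{Limitations of Previous Work.}
Besides a characterization of exact shields, the original proof uses five lemmas and three invariants. It first shows that the computed values do not depend on the token. It then moves policies between the two models in both directions. In the harder direction, the agent simulates the token model, repeatedly guesses the hidden state, and alternates between two policies under the control of a step counter.

\paragraph{Our Contribution.}
We prove the same correctness statements, for the same algorithm, without guesses, counters, or alternation of policies. Independence of the token needs no argument of its own. The correctness proof uses nothing beyond elementary facts about finite Markov chains.

One part of the original statement has to change. It gives the running time as $O(2^{|S|}\cdot\poly)$, although the accompanying proof ends with $O(2^{|S|}\cdot 2^{|S|}\cdot\poly)$. In a separate theorem, which the correctness proof does not use, we prove the second bound and refute the first.

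\paragraph{Outline of Techniques.}
Consider the graph whose vertices consist of a belief support, a battery level, and a state, and whose edges are the moves under resource-safe actions. We read this graph in two ways. If the state is viewed as a token, paths to the goal describe the values computed by the algorithm. If it is viewed as the hidden state, the graph is the Markov chain of an agent playing safe actions at random. When pruning stops, every vertex has a path to the goal, so this agent succeeds almost surely. The graph appears only in the analysis and is never constructed.

\paragraph{Related Work.}
The closest work is \citet{ABN23}, and we know of no other proof of their theorem. We keep two of their observations: pruning spares the reloads that a successful policy can visit, and a safe run has to meet a goal or a surviving reload. Their token model extends a construction of \citet{BBG08}. Pruning of reloads comes from the perfectly observable setting \citep{Bla20}, and so does the form of the equations in Appendix~\ref{app:time}.

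Playing all allowed actions at random is a known technique for almost-sure objectives under partial observation \citep{BGG09,GS09,Cha16}. \citet{Bra16} applied it to POMDPs with energy levels encoded in the states. In these works, an action is allowed if it preserves almost-sure winning. Our point is that once the reloads are pruned, the technique applies to the actions that merely preserve safety.

Other work combines POMDP shields with learning \citep{Car23} and online planning \citep{SPF23}, or generalizes consumption MDPs to further kinds of uncertainty \citep{Yin26}.

\section{Preliminaries}

We use the model of \citet{ABN23}, omitting costs, on which shields do not depend. We write $[n]=\{0,\dots,n\}\cup\{\bot\}$, where $\bot$ lies below all integers, and we put $\min\emptyset=\infty$.

\begin{definition}[CoPOMDPs]
A \emph{CoPOMDP} $\C$ has finite sets $S$ of states, $A$ of actions, and $\mathcal Z$ of observations, transition probabilities $\delta(t\mid s,a)$, observation probabilities $\mathcal O(o\mid s)$, consumptions $C(s,a)\in\mathbb N$, reload states $R\subseteq S$, goal states $G\subseteq S$, and a capacity $\ca\geq1$. It is a \emph{CoMDP} if the observation is always the current state.
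\end{definition}

We put $\Succ(s,a)=\{t\mid\delta(t\mid s,a)>0\}$. The size of $\C$, with numbers in binary, is $\|\C\|$.

\paragraph{Dynamics of CoPOMDPs.}
The process starts in a state drawn from an initial distribution, with a given resource level. Playing $a$ in $s$ changes the level $\ell\in[\ca]$ to
\[
\Delta(\ell,s,a)=\begin{cases}\ca-C(s,a)&\text{if }s\in R,\\ \ell-C(s,a)&\text{if }s\notin R,\end{cases}
\]
except that the result is $\bot$ if this number is negative or if $\ell=\bot$. A \emph{history} $h$ is a sequence of observations, levels, and actions that can occur, ending with the current observation and the current level $\ell_h$. A \emph{policy} maps histories to distributions over actions. It is \emph{safe} if the level is almost surely never $\bot$. It is a \emph{goal} policy if it reaches $G$ almost surely, and a \emph{positive-goal} policy if it reaches $G$ with positive probability.

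\paragraph{Assumptions.}
We make the assumptions of the original theorem. Goal states are absorbing and consume nothing. There are \emph{no zero cycles}: every cycle of states outside $G$ has positive consumption. Two states that can emit the same observation agree on membership in $R$ and in $G$. They also agree on the consumption of every action, a property called \emph{consistency}.

\paragraph{Belief Supports.}
A \emph{support} is a nonempty set $B$ of states that can emit a common observation. Its states share a consumption $C(B,a)$, and each of $R$ and $G$ either contains $B$ or is disjoint from it. The family $\Succ(B,a)$ consists of the nonempty sets among
\[
\{t\mid t\in\Succ(s,a)\text{ for some }s\in B,\text{ and }\mathcal O(o\mid t)>0\},\qquad o\in\mathcal Z.
\]
The set $\Bel(h)$ of states that are possible after $h$ is a support. It is updated by this formula, since the level is determined by past observations and actions and so reveals nothing more. Everything below is also valid if only the supports of the form $\Bel(h)$ are kept.

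A \emph{configuration} is a pair $(B,\ell)$ of a support and a level, and $\conf(h)=(\Bel(h),\ell_h)$. Let $\R$ be the family of supports contained in $R$. For $X\subseteq\R$, define $\Delta_X(\ell,B,a)$ like $\Delta$, but with consumption $C(B,a)$ and with a reload exactly when $B\in X$. This function is monotone in $\ell$ and in $X$. The \emph{$X$-successors} of $(B,\ell)$ under $a$ are the configurations
\[
(B',\Delta_X(\ell,B,a)),\qquad B'\in\Succ(B,a).
\]
For $X=\R$ they describe the true dynamics, and we call them just \emph{successors}.

\section{Shielding for CoPOMDPs}

A \emph{shield} specifies which actions are \emph{enabled} in each history. It is \emph{support-based and succinct} if it is given by a table of numbers $\sigma(B,a)$, possibly infinite, so that $a$ is enabled in $h$ iff $\ell_h\geq\sigma(\Bel(h),a)$. A policy \emph{conforms} to a shield if it almost surely plays only enabled actions.

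\begin{definition}
A policy \emph{wins from} $(B,\ell)$ if it ignores the initial observation and is a safe goal policy from every state of $B$ with initial level $\ell$. A configuration is \emph{winning} if some policy wins from it, and a \emph{trap} otherwise.
\end{definition}

These are the traps of \citet{ABN23}, who start from the uniform distribution on $B$ and show the agent an initial observation. That observation does not help, because a policy can always act as if it had received one that is common to all of $B$.

\begin{definition}\label{def:exact}
A shield is \emph{exact} if, when the process is continued from any history,
\begin{itemize}
\item all conforming policies are safe;
\item all conforming policies almost surely avoid traps; and
\item all safe goal policies conform.
\end{itemize}
We also require it to be \emph{non-blocking}: an enabled action never leads to a history in which nothing is enabled.
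\end{definition}

The words ``from any history'' and the non-blocking requirement are implicit in the original, whose proof of uniqueness uses both. Without them, a shield could be altered freely on unreachable histories, or could meet the first two conditions vacuously.

\begin{lemma}\label{lem:shield}
There is exactly one exact shield. It enables $a$ in $h$ iff all successors of $\conf(h)$ under $a$ are winning. It enables some action in $h$ iff $\conf(h)$ is winning.
\end{lemma}

It therefore suffices to find the winning configurations.\footnote{All proofs are given in full in the technical appendix.}

\section{Computing Exact Shields}

The \emph{positive-threshold level} $\mathit{TLev}_{>0}$ of a state of a CoMDP is the least initial level with which a safe positive-goal policy exists from that state. The algorithm calls the following subroutine.

\begin{theorem}[{\citealp[Section~5]{Bla20}}]\label{thm:cmdp}
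Given a CoMDP in which every cycle has positive consumption, and any set of target states in the role of $G$, all positive-threshold levels can be computed in polynomial time.
\end{theorem}

\paragraph{Token CoMDPs.}
For $X\subseteq\R$, the \emph{token CoMDP} $\C_T^X$ has states $(B,\alpha)$, where $B$ is a support and $\alpha\in B\cup\{\varepsilon\}$ is a \emph{token}. Put $\Succ(\varepsilon,a)=\emptyset$. Action $a$ consumes $C(B,a)$ and moves to a uniformly chosen pair $(B',\alpha')$ such that $B'\in\Succ(B,a)$ and
\[
\alpha'\in\Succ(\alpha,a)\cap B',\quad\text{or this intersection is empty and }\alpha'=\varepsilon.
\]
The capacity is $\ca$. The state $(B,\alpha)$ is a reload if $B\in X$, and a goal if $\alpha\in G$. For $s\in B$, we write $T_X(B,s)$ for $\mathit{TLev}_{>0}(B,s)$ in $\C_T^X$.

\paragraph{Pruning and Shield Extraction.}
For $m\in\{0,\dots,\ca,\infty\}$, let
\[
\Psi(m,B,a)=\begin{cases}\infty&\text{if }m+C(B,a)>\ca,\\ 0&\text{otherwise, if }B\in\R,\\ m+C(B,a)&\text{otherwise.}\end{cases}
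\]
Thus, for all $\ell\in[\ca]$,
\begin{equation}\label{eq:psi}
\ell\geq\Psi(m,B,a)\iff\Delta_\R(\ell,B,a)\geq m.
\end{equation}

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{a consistent CoPOMDP $\C$}
$X\leftarrow\R$\;
\Repeat{$\Rem=\emptyset$}{
 compute $T_X$\;
 $\Rem\leftarrow\{B\in X\mid T_X(B,s)=\infty\text{ for some }s\in B\}$\label{line:test}\;
 $X\leftarrow X\setminus\Rem$\;
}
\ForEach{support $B$ and action $a$}{
 $\sigma(B,a)\leftarrow\Psi\bigl(\max_{B'\in\Succ(B,a)}T_X(B',s_{B'}),\,B,\,a\bigr)$, with any choice of $s_{B'}\in B'$\label{line:extract}\;
}
\Return{$\sigma$}
\caption{The shielding algorithm of \citet{ABN23}.}
\label{alg}
\end{algorithm}

Algorithm~\ref{alg} is the original algorithm in our notation. As in the original proof, line~\ref{line:test} does not test the token $\varepsilon$, from which no goal is reachable. The original takes the maximum of line~\ref{line:extract} in two stages, over $s\in B$ and over the sets $B'$ meeting $\Succ(s,a)$. This gives the same value, since $\Psi$ is monotone in $m$ and does not depend on $s$.

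\begin{theorem}\label{thm:main}
Let $X$ and $\sigma$ be the final set and the output of Algorithm~\ref{alg}.
\begin{enumerate}
\item For every support $B$ and $s\in B$, the value $T_X(B,s)$ is the least $\ell$ for which $(B,\ell)$ is winning. In particular, it does not depend on $s$.
\item The support-based succinct shield $\sigma$ is the unique exact shield for $\C$.
\item A safe goal policy exists iff $\sigma$ enables an action in each history of length $0$.
\item There are at most $2^{|R|}$ iterations, each polynomial in the size of the token CoMDP. Hence the running time is $2^{O(|S|)}\cdot\poly(\|\C\|)$.
\end{enumerate}
\end{theorem}

\paragraph{The Exponent in the Running Time.}
Theorem~\ref{thm:cmdp} does not specify the degree of its polynomial, so by itself it cannot give a particular constant in the exponent. The next theorem decides the two bounds mentioned in the introduction.

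\begin{theorem}\label{thm:time}
Algorithm~\ref{alg} can be implemented in time $O(4^{|S|}\cdot\poly(\|\C\|))$. On the other hand, there are CoPOMDPs of size polynomial in $|S|$ on which line~\ref{line:test} performs $\Omega(2^{3|S|/2})$ tests in total.
\end{theorem}

So the algorithm does not run in time $O(2^{|S|}\cdot\poly(\|\C\|))$, however $T_X$ is computed.

\section{Conclusion}

We reproved the correctness of exact shield computation for CoPOMDPs by showing that pruning turns almost-sure reachability into plain resource safety. Our lower bound concerns only Algorithm~\ref{alg}. We leave open whether another algorithm computes the exact shield in time $O(2^{|S|}\cdot\poly(\|\C\|))$.

\appendix
\begin{center}{\Large Technical Appendix}\end{center}

\section{Proof of Lemma~\ref{lem:shield}}

Conditioning on a history and a current state of positive probability preserves almost-sure events. This gives the following fact.
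\begin{itemize}
\item[$(\ast)$] A safe goal policy visits only winning configurations, since its continuation wins from each of them.
\end{itemize}

Let $\sigma^*$ be the shield described in the lemma. By $(\ast)$, safe goal policies conform to $\sigma^*$. In particular, $\sigma^*$ enables an action in $h$ whenever $\conf(h)$ is winning. Conversely, if it enables $a$ in $h$, then we win from $\conf(h)$ by playing $a$ and then winning from the observed successor. Enabled actions thus start and end in winning configurations, whose levels are not $\bot$. Hence $\sigma^*$ is non-blocking and exact.

Let $\rho$ be any exact shield. If $\sigma^*$ enables $a$ in $h$, then a safe goal policy from $h$ starts with $a$, so $\rho$ enables $a$. If $\rho$ enables $a$ in $h$, then, as $\rho$ is non-blocking, some policy conforming to $\rho$ from $h$ starts with $a$. This policy avoids traps, so $\sigma^*$ enables $a$. \qed

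\section{Proof of Theorem~\ref{thm:main}}

Let $X\subseteq\R$. A set of configurations with levels other than $\bot$ is \emph{$X$-closed} if each member has an action all of whose $X$-successors are members. The union of all $X$-closed sets is $X$-closed, and we call its members \emph{$X$-safe}. An action is \emph{$X$-safe} in a configuration if all the resulting $X$-successors are $X$-safe.

The finite graph $\Gamma_X$ has a vertex $(B,\ell,s)$ for each $X$-safe configuration $(B,\ell)$ and each $s\in B$. It is a \emph{goal vertex} if $s\in G$. For every action $a$ that is $X$-safe in $(B,\ell)$, there are edges
\[
(B,\ell,s)\longrightarrow(B',\Delta_X(\ell,B,a),s')\qquad\text{for }B'\in\Succ(B,a),\ s'\in\Succ(s,a)\cap B'.
\]
Every vertex has an outgoing edge, because the sets in $\Succ(B,a)$ cover $\Succ(s,a)$.

For the final $X$, every configuration $(B,\ell)$, and every $s\in B$, we prove
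\begin{equation}\label{eq:cycle}
(B,\ell)\text{ winning}
\ \Longrightarrow\ T_X(B,s)\leq\ell
\ \Longrightarrow\ (B,\ell)\text{ is $X$-safe}
\ \Longrightarrow\ (B,\ell)\text{ winning}.
\end{equation}
These implications are given by Lemmas~\ref{lem:complete}, \ref{lem:paths}, and~\ref{lem:sound}, respectively.

\begin{lemma}\label{lem:paths}
For any $X\subseteq\R$, we have $T_X(B,s)\leq\ell$ iff $(B,\ell,s)$ is a vertex of $\Gamma_X$ with a path to a goal vertex.
\end{lemma}

\begin{proof}
Extra resource does no harm, so $T_X(B,s)\leq\ell$ says that $\C_T^X$ has a safe positive-goal policy from $(B,s)$ with level $\ell$. Whatever the token is, the configurations that can follow an action in $\C_T^X$ are exactly the $X$-successors. Hence the configurations that such a policy can visit form an $X$-closed set, and the policy plays only $X$-safe actions. A finite run that reaches a goal never carries the token $\varepsilon$, so it is a path in $\Gamma_X$.

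Conversely, given a path to a goal vertex, play its actions while the run follows it, and arbitrary $X$-safe actions afterwards. This policy is safe, and it follows the whole path with positive probability.
\end{proof}

\begin{lemma}\label{lem:complete}
Throughout the algorithm, $T_X(B,s)\leq\ell$ for all winning $(B,\ell)$ and all $s\in B$.
\end{lemma}

\begin{proof}
Suppose that $X$ contains every member of $\R$ that occurs in a winning configuration, as it does initially. Then the $X$-successors of a winning configuration are its true successors. By $(\ast)$, the winning configurations form an $X$-closed set, and a policy winning from $(B,\ell)$ plays only $X$-safe actions. From each $s\in B$, this policy has a finite run to $G$, which is therefore a path in $\Gamma_X$. Lemma~\ref{lem:paths} gives $T_X(B,s)\leq\ell$. In particular, the current iteration does not remove $B$, so the supposition remains true.
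\end{proof}

\begin{lemma}\label{lem:sound}
For the final $X$, every $X$-safe configuration is winning.
\end{lemma}

\begin{proof}
We claim that every vertex of $\Gamma_X$ has a path to a goal vertex. Follow any infinite path from it. This path meets a goal vertex or a vertex $(B,\ell,s)$ with $B\in X$. Otherwise its level would never rise and, as there are no zero cycles, would fall infinitely often. In the second case, $T_X(B,s)$ is finite because the last iteration removed nothing. It is then $0$, because a reload overwrites the level. So Lemma~\ref{lem:paths} gives a path from $(B,\ell,s)$ to a goal vertex, proving the claim.

Now let an agent in $\C$ store a configuration, initially the given one. In each step it plays a uniformly random $X$-safe action, and then stores the $X$-successor determined by its observation. The stored configuration and the hidden state form a finite Markov chain with transition graph $\Gamma_X$. By the claim, this chain reaches a goal vertex almost surely from every vertex. The stored level is never $\bot$, and the true level is at least the stored one by monotonicity of $\Delta_X$. Hence the agent wins.
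\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Item~1 follows from \eqref{eq:cycle}. By \eqref{eq:psi} and \eqref{eq:cycle}, we have $\ell\geq\sigma(B,a)$ iff all successors of $(B,\ell)$ under $a$ are winning. So Lemma~\ref{lem:shield} gives item~2. Conditioning on the initial observation shows that a safe goal policy exists iff $\conf(h)$ is winning for each history $h$ of length $0$. So Lemma~\ref{lem:shield} also gives item~3.

For item~4, every iteration but the last removes a member of $\R$, and $|\R|<2^{|R|}$. Building the token CoMDP and extracting $\sigma$ take time $2^{|S|}\cdot\poly(\|\C\|)$. To apply Theorem~\ref{thm:cmdp}, turn the states $(B,\alpha)$ with $B\subseteq G$ into reloads with consumption $1$, which changes no threshold.\footnote{\citet{Bla20} consider deterministic policies. This makes no difference, since the policy constructed in Lemma~\ref{lem:paths} can be taken deterministic.} No cycle of non-goal supports has zero consumption either. Indeed, each state in a support of a cycle has a predecessor in the previous support, and tracing predecessors until a state repeats would give a zero cycle in $\C$.
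\end{proof}

\section{Proof of Theorem~\ref{thm:time}}\label{app:time}

\subsection*{Upper Bound}

Let $r=|R|$ and $n=|S|-r$. In counts and running times we suppress factors polynomial in $\|\C\|$. There are at most $2^r$ iterations, so it suffices to compute $T_X$ in time $2^r4^n$ for each $X$ that occurs.

\paragraph{Removed Supports.}
No configuration $(B,\ell)$ with $B\in\R\setminus X$ is $X$-safe. Suppose otherwise, and let $B$ have been removed from an earlier set $Y$ because $T_Y(B,s)=\infty$. As in Lemma~\ref{lem:sound}, a path in $\Gamma_X$ leads from $(B,\ell,s)$ to a goal vertex or to some $(B',\ell',s')$ with $B'\in X$. In the latter case $T_Y(B',s')=0$, since $B'$ was not removed from $Y$. By monotonicity, the same actions, supports, and states form a path in $\Gamma_Y$. Lemma~\ref{lem:paths} now gives $T_Y(B,s)\leq\ell$, a contradiction.

\paragraph{Equations.}
Let $f(B)$ be the least $\ell$ for which $(B,\ell)$ is $X$-safe. Both $f$ and $T_X$ are $0$ on goal supports and $\infty$ on removed supports. On the remaining supports, $\Delta_X$ agrees with $\Delta_\R$. Writing $F(B,a)=\max_{B'\in\Succ(B,a)}f(B')$, we get from \eqref{eq:psi} and Lemma~\ref{lem:paths} that
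\begin{align*}
f(B)&=\min_a\Psi(F(B,a),B,a),\\
T_X(B,s)&=\min_{a,B',s'}\Psi\bigl(\max\{F(B,a),T_X(B',s')\},B,a\bigr),
\end{align*}
where $B'\in\Succ(B,a)$ and $s'\in\Succ(s,a)\cap B'$. The function $f$ is the least solution of the first system, because any solution $v$ defines an $X$-closed set $\{(B,\ell)\mid\ell\geq v(B)\}$. Given $f$, the function $T_X$ is the greatest solution of the second system. Indeed, by induction along a path from $(B,\ell,s)$ to a goal vertex, any solution is at most $\ell$ at $(B,s)$.

We solve both systems in the same way. An unknown is \emph{Boolean} if its support is in $X$, in which case its value is $0$ or $\infty$. Otherwise its support is disjoint from $R$, and we call it \emph{numeric}. There are at most $2^r$ Boolean and $2^n$ numeric unknowns.

\paragraph{Numeric Unknowns.}
Fix the Boolean values and iterate the numeric equations starting from $\infty$. The iterates decrease to a solution and stay above every solution. Given any solution $v$, choose a minimizing term for each numeric unknown of finite value. The unknowns in this term have values smaller by at least the consumption of the chosen action. Since there are no zero cycles of non-goal supports, the chosen dependencies are acyclic. By induction on their depth, the iteration reaches $v$ after at most as many sweeps as there are numeric unknowns. So the numeric solution is unique, is monotone in the Boolean values, and is found in time $4^n$.

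\paragraph{Boolean Unknowns.}
Start with all Boolean values $0$ for the first system, or $\infty$ for the second, and compute the numeric values. While some Boolean equation is violated, flip its unknown and recompute the numeric values. By monotonicity, all values move in one direction and never pass the desired solution. We thus reach it after at most $2^r$ flips.

To find violated equations, note that the right-hand side of a Boolean equation depends only on polynomially many tests $y\leq\ca-c$, where $y$ is an unknown and $c$ is a consumption occurring in $\C$. After a flip, we inspect the tests on the flipped unknown and on the numeric unknowns, in time $2^n$. We re-evaluate an equation only when one of its tests changes. Each test changes at most once, so there are $2^r$ evaluations overall. The total time is $2^r4^n$.

\subsection*{Lower Bound}

We use the standard encoding of a binary counter by sets of states. Let $Q=\{1,\dots,k\}\times\{0,1\}$ and $S=Q\cup\{u,z,g\}$. The state $u$ is initial, $z$ is an absorbing non-goal state, and $g$ is the goal. The states of $Q\cup\{u\}$ share one observation, while $z$ and $g$ each have their own. All non-goal states are reloads in which every action consumes $1$, and $\ca=1$. The actions are as follows.
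\begin{itemize}
\item For $q\in Q$, action $\mathit{add}_q$ fixes each state of $Q$ and sends $u$ to $u$ or $q$ with equal probability.
\item Action $\mathit{exit}$ sends $(k,0)$ and $(k,1)$ to $z$, and the rest of $Q\cup\{u\}$ to $g$.
\item For $1\leq i\leq k$, action $\mathit{inc}_i$ sends $u$ to $g$. It sends each state of $Q$ to $g$ with probability $1/2$. With the remaining probability, it sends $(j,1)$ to $(j,0)$ for $j<i$, sends $(i,0)$ to $(i,1)$, fixes $(j,b)$ for $j>i$, and sends the other states of $Q$ to $z$.
\end{itemize}

The $\mathit{add}$ actions reach every support $\{u\}\cup P$ with $P\subseteq Q$. Exactly $4^{k-1}$ of these avoid $(k,0)$ and $(k,1)$. From them $\mathit{exit}$ wins, so by Lemma~\ref{lem:complete} they are never removed.

For $m=\sum_{j=1}^k b_j2^{j-1}$ with $b_j\in\{0,1\}$, let $B_m=\{(j,b_j)\mid 1\leq j\leq k\}$. The $\mathit{add}$ actions leave $B_m$ unchanged. If $m<2^k-1$, one $\mathit{inc}$ action has exactly the successor supports $B_{m+1}$ and $\{g\}$. Every other action can lead to $z$. The supports $B_1,\dots,B_{2^k-1}$ are reachable by counting up from $\{u\}\cup B_0$. By downward induction on $m$, they are traps at every level. So by Theorem~\ref{thm:main}, each of them is eventually removed.

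However, $B_m$ survives any iteration that starts with $B_m,B_{m+1}\in X$. Indeed, incrementing once and then playing $\mathit{add}$ actions forever is a safe positive-goal policy from each token in $B_m$. Thus $B_m$ is removed strictly later than $B_{m+1}$, and there are at least $2^k-1$ iterations. Each of them tests at least $4^{k-1}$ supports. Since $|S|=2k+3$, the total is $\Omega(8^k)=\Omega(2^{3|S|/2})$. \qed

\end{document}
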